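# A sharp angle condition for the convergence of restarted minimal polynomial extrapolation

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the restarted form of minimal polynomial extrapolation (MPE) for linear systems, which is the restarted method of Arnoldi (FOM). The matrix has a positive definite Hermitian part with condition number at most $\kappa$, and its numerical range lies in a sector $|\arg z|\le\alpha$. For $\alpha<\pi/4$ we prove convergence for every restart length and every starting vector, whatever $\kappa$ may be. We also determine the worst-case rate, up to factors in the exponent that depend only on $\alpha$. For $\pi/4<\alpha<\pi/2$, the restart length needed to guarantee convergence is of exact order $\kappa^{\pi/(2\pi-2\alpha)}$, and shorter cycles can diverge on real normal matrices. As a consequence, the restarted Arnoldi method for Stieltjes matrix functions converges for every restart length when $\alpha<\pi/4$, and this angle cannot be enlarged.

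*Mathematics Subject Classification:* 65F10, 65B05, 65F60

## 1. Introduction

This paper is concerned with the convergence of the minimal polynomial extrapolation (MPE) of Cabay and Jackson [3] when it is used in cycles. For a linear system $Cx=b$, Sidi [16] showed that the MPE is equivalent to the method of Arnoldi, or FOM [14], and that the reduced rank extrapolation (RRE) is equivalent to the minimal residual methods GCR and GMRES. Storage forces both methods to be restarted after a limited number $p$ of steps.

Jbilou and Sadok [11] described the two methods by means of projectors and angles. They defined incomplete (restarted) forms of both, but proved convergence only for the RRE. If the symmetric part of $C$ is positive definite, each cycle of the RRE reduces the residual by a fixed factor [6, 11]. Under the same hypothesis the MPE is well defined, but its residual grows whenever a certain angle, depending on the current vector, exceeds $\pi/4$ [11, Theorem 7]. That angle can be close to $\pi/2$ even when $C$ is symmetric, so it gives no practical criterion for convergence.

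For Hermitian positive definite matrices, the restarted MPE is the restarted conjugate gradient method and converges for all $p$. For other matrices, the error bounds of [14, 16, 17] give convergence when $p$ is large, and the length they require grows with the condition number. Frommer, Güttel and Schweitzer [8] showed that a positive definite Hermitian part does not suffice, and Schweitzer [15] showed that for general matrices the first residual norms are arbitrary. The same difficulty affects the restarted Arnoldi method for $f(C)b$. Its convergence for all $p$ has been proved for entire functions of order one [5], and for Stieltjes functions of Hermitian positive definite matrices [8]. For non-Hermitian matrices, [8] proves convergence of a modified method based on harmonic Ritz values. We know of no earlier result that gives convergence of the unmodified method, for all restart lengths, on a fixed sector.

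We show that the angle of the numerical range decides the question. Suppose that the numerical range of $C$ lies in $|\arg z|\le\alpha$, with $0<\alpha<\pi/2$, and that the Hermitian part is positive definite with condition number at most $\kappa$. Put

$$\gamma=2-\frac{2\alpha}{\pi},\qquad \psi(p,\kappa)=\min\Big\{\frac{p^{\gamma}}{\kappa},\ \frac{p}{\kappa^{1/\gamma}}\Big\}.\tag{1.1}$$

Then the restarted MPE behaves as follows.

- If $\alpha<\pi/4$, every cycle reduces the Euclidean norm of the error. After $k$ cycles the error has been multiplied by at most $4\exp(-ck\,\psi(p,\kappa))$, where $c>0$ depends only on $\alpha$. For $\kappa\ge2$ the order of this exponent cannot be improved, either for the MPE or for restarted GMRES.
- If $\alpha>\pi/4$, the method can diverge for every $p$ up to a constant multiple of $\kappa^{1/\gamma}$. It always converges when $p$ exceeds another such multiple.

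Section 2 defines the methods. Section 3 contains the basic inequality and the convergence theorem, and Section 4 gives the rate. Slowly convergent and divergent examples are constructed in Section 5. Matrix functions are treated in Section 6, and two examples close the paper. Exact arithmetic is assumed throughout.

**Notations.** Matrices are complex unless stated otherwise, and $\|\cdot\|$ is the Euclidean norm. We write $C=C_{\rm s}-C_{\rm t}$ with $C_{\rm s}=(C+C^*)/2$, and we set $\mu=\lambda_{\min}(C_{\rm s})$ and $L=\lambda_{\max}(C_{\rm s})$. The numerical range is $W(C)=\{u^*Cu:\|u\|=1\}$, and $K_p(r,C)={\rm span}\{r,Cr,\dots,C^{p-1}r\}$. For $0<\alpha<\pi/2$ let

$$\Sigma_\alpha=\{z:\ |{\rm Im}\,z|\le\tan\alpha\ {\rm Re}\,z\}.$$

We say that $C$ *has angle at most* $\alpha$ if $\mu>0$ and $W(C)\subset\Sigma_\alpha$. Given $\mu>0$, this means that the spectral radius of $C_{\rm s}^{-1}C_{\rm t}$ is at most $\tan\alpha$. The class $\mathcal S(\alpha,\kappa)$ consists of the matrices of any order with angle at most $\alpha$ and $L\le\kappa\mu$. The letters $c$ and $K$ denote positive constants that depend only on $\alpha$, unless another dependence is stated. Without a subscript they may change from line to line.

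## 2. The MPE and its incomplete form

Let $\mu>0$, let $x_*$ solve $Cx=b$, and put $B=I-C$. The basic iteration is

$$s_{j+1}=Bs_j+b .$$

Fix $n$, and let $e=x_*-s_n$ and $r=Ce=s_{n+1}-s_n$. The MPE forms the affine combination $t_p^{(n)}$ of $s_n,\dots,s_{n+p}$ whose residual is orthogonal to $s_{n+j+1}-s_{n+j}$ for $0\le j<p$. Equivalently,

$$t_p^{(n)}=s_n+d,\qquad d\in K_p(r,C),\qquad \rho=r-Cd\ \perp\ K_p(r,C).\tag{2.1}$$

We take (2.1) as the definition. If $K_p(r,C)$ has dimension less than $p$, it gives the exact solution. The new error is denoted by $\tilde e=e-d$, so that $C\tilde e=\rho$.

Given integers $p_k\ge1$ and $q_k\ge0$, the incomplete form considered in [11] is

$${\rm IMPE}(p_k,q_k)\qquad\begin{cases}x_0\text{ is given; for }k=1,2,\dots\\ \quad s_0=x_{k-1},\\ \quad s_{j+1}=Bs_j+b,\quad j=0,\dots,p_k+q_k,\\ \quad x_k=t_{p_k}^{(q_k)}.\end{cases}\tag{2.2}$$

We put $e_k=x_*-x_k$ and $r_k=Ce_k$. The algorithm IMPE$(p,0)$ is restarted FOM. If $\rho$ is instead required to be orthogonal to $CK_p(r,C)$, one obtains IRRE$(p_k,q_k)$, and IRRE$(p,0)$ is restarted GMRES.

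We first collect three standard facts. The second is the collinearity of shifted residuals [18], and the third is a form of Céa's lemma.

**Lemma 1.** *Let $C$ have angle at most $\alpha$ and let $r\neq0$. Let the $m$ columns of $V$ be an orthonormal basis of $K_p(r,C)$, and put $H=V^*CV$.*

*i) Problem (2.1) has the unique solution $d=VH^{-1}V^*r$. Moreover $\rho=R(C)r$, where*
$$R(z)=\det(I-zH^{-1})=\prod_{j=1}^m(1-z/\theta_j),\qquad\theta_j\in W(C).$$

*ii) If $s>-\mu$ and $C$ is replaced by $C+sI$ in (2.1), with the same $r$, the resulting residual is $\rho/R(-s)$.*

*iii) For every polynomial $Q$ of degree at most $p$ with $Q(0)=1$,*
$$\|\tilde e\|\le\frac{\|CQ(C)\|}{\mu\cos\alpha}\,\|e\|.$$

*Proof.* i) Since $W(H)\subset W(C)$, the matrix $H$ is nonsingular, and (2.1) determines $d$ uniquely. For polynomials $Q$ of degree at most $m$ we have $V^*Q(C)r=Q(H)V^*r$. By the Cayley–Hamilton theorem, $R(C)r\perp K_p(r,C)$. As $R(0)=1$, this vector is $\rho$.

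ii) The shift does not change the Krylov subspace, and $R(-s)\ne0$ because ${\rm Re}\,\theta_j\ge\mu$. The polynomial $R(z-s)/R(-s)$ equals $1$ at $z=0$. Evaluated at $C+sI$ and applied to $r$, it gives $\rho/R(-s)$, which has the required orthogonality.

iii) Write $\|u\|_{\rm s}^2=u^*C_{\rm s}u$. The matrix $C_{\rm s}^{-1/2}CC_{\rm s}^{-1/2}$ is the identity plus a skew-Hermitian matrix of norm at most $\tan\alpha$, so its norm is at most $1/\cos\alpha$. For $u=Q(C)e$ we have $u-\tilde e\in K_p(r,C)$. Hence
$$\|\tilde e\|_{\rm s}^2={\rm Re}\ u^*C\tilde e\le\|u\|_{\rm s}\|\tilde e\|_{\rm s}/\cos\alpha .$$
It remains to use $\mu\|\tilde e\|^2\le\|\tilde e\|_{\rm s}^2$ and $\|u\|_{\rm s}^2\le\|u\|\,\|Cu\|\le\|Cu\|^2/\mu$. □

## 3. Convergence of the incomplete MPE

Hestenes and Stiefel [10] proved that the conjugate gradient method decreases the Euclidean norm of the error. We work with the same norm. Our tool is the derivative of the identity in Lemma 1 ii) with respect to the shift.

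**Theorem 1.** *Let $C$ have angle at most $\alpha$. Assume either that $\alpha\le\pi/4$, or that $C$ and $r$ are real. Then for every $p\geq1$,*
$${\rm Re}\ e^*d\ \ge\ \cos^2\alpha\ \|d\|^2.\tag{3.1}$$

*Proof.* Since $e=d+\tilde e$, we must show that ${\rm Re}\ \tilde e^*d\ge-\sin^2\alpha\,\|d\|^2$. We may assume $\tilde e\ne0$, and then $r\neq0$ and $d\ne0$. By Lemma 1, for real $s$ near $0$,
$$r-(C+sI)V(H+sI)^{-1}V^*r=\frac{\rho}{\det(I+sH^{-1})}.$$
Differentiation at $s=0$ gives
$$d=Cy+\tau\rho,\qquad y=VH^{-1}V^*d,\qquad\tau={\rm trace}\,H^{-1}.\tag{3.2}$$
Put
$$a_1=\tilde e^*C\tilde e,\qquad a_2=y^*Cy,\qquad w=\tilde e^*Cy .$$
The numbers $a_1$ and $a_2$ are nonzero and lie in $\Sigma_\alpha$. As $y\in K_p(r,C)$,
$$y^*C\tilde e=y^*\rho=0.\tag{3.3}$$
From (3.2) and (3.3) we get $a_2=y^*d$, that is, $\bar a_2=(V^*d)^*H^{-1}(V^*d)$. Now compute the trace of $H^{-1}$ in an orthonormal basis whose first vector is $V^*d/\|d\|$. This gives
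$$\tau=\frac{\bar a_2}{\|d\|^2}+\tau',$$
where $\tau'$ is a sum of $m-1$ points of $W(H^{-1})$. For $u=Hv$ we have $u^*H^{-1}u=\overline{v^*Hv}$, so $\tau'\in\Sigma_\alpha$. Multiplying (3.2) by $\tilde e^*$, we obtain
$${\rm Re}\ \tilde e^*d={\rm Re}(\tau'a_1)+\frac{{\rm Re}(a_1\bar a_2)}{\|d\|^2}+{\rm Re}\ w.\tag{3.4}$$
Both ${\rm Re}(\tau'a_1)$ and ${\rm Re}(a_1\bar a_2)$ are nonnegative. If $\alpha\le\pi/4$, this holds because all the factors lie in $\Sigma_{\pi/4}$. In the real case all the factors are nonnegative real numbers.

It remains to estimate $w$. For $\zeta=\exp(\pm i(\pi/2-\alpha))$, the Hermitian part of $\zeta C$ is positive semidefinite. By (3.3), the same is true of
$$\zeta\,[\tilde e,\ y]^*\,C\,[\tilde e,\ y]=\zeta\begin{pmatrix}a_1&w\\0&a_2\end{pmatrix}.$$
Hence $|w|^2\le4\,{\rm Re}(\zeta a_1)\,{\rm Re}(\zeta a_2)$. With $\varphi_j=\arg a_j\in[-\alpha,\alpha]$, this reads
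$$|w|^2\le4|a_1a_2|\sin(\alpha\mp\varphi_1)\sin(\alpha\mp\varphi_2)=2|a_1a_2|\big[\cos(\varphi_1-\varphi_2)-\cos\big(2\alpha\mp(\varphi_1+\varphi_2)\big)\big].$$
For one of the two signs, the argument of the last cosine lies in $[0,2\alpha]$, so that this cosine is at least $\cos2\alpha$. Moreover $\cos2\alpha\ge\cos2\alpha\,\cos(\varphi_1-\varphi_2)$, because either $\cos2\alpha\ge0$ or $\varphi_1=\varphi_2=0$. Therefore
$$|w|\le2X\sin\alpha,\qquad X=\big({\rm Re}(a_1\bar a_2)\big)^{1/2}.$$
Substitution in (3.4) yields
$${\rm Re}\ \tilde e^*d\ \ge\ {\rm Re}(\tau'a_1)+\Big(\frac X{\|d\|}-\|d\|\sin\alpha\Big)^2-\sin^2\alpha\,\|d\|^2,\tag{3.5}$$
and (3.1) follows. □

We can now prove convergence.

**Theorem 2.** *If $C$ has angle at most $\alpha<\pi/4$, the errors of* IMPE$(p_k,q_k)$ *satisfy*
$$\|e_k\|\le\sqrt{1-\cos2\alpha\ \frac{\lambda_{\min}(C_{\rm s})^2}{\lambda_{\max}(C^*C)}}\ \ \|B^{q_k}e_{k-1}\|.\tag{3.6}$$
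*In particular, if all $q_k=0$ or if $\|B\|\le1$, the method converges for every $x_0$ and every choice of the $p_k$.*

*Proof.* Apply Theorem 1 with $e=B^{q_k}e_{k-1}$. For every $\omega>0$,
$$\|e-\omega d\|^2\le\|e\|^2-\omega(2\cos^2\alpha-\omega)\|d\|^2.\tag{3.7}$$
Also $\|d\|\ge\|r\|/\|H\|\ge\mu\|e\|/\|C\|$. Taking $\omega=1$ gives (3.6). □

*Remarks.* 1. Inequality (3.6) is the analogue for the MPE of [11, (5.5)]. The error replaces the residual, and the factor $\cos2\alpha$ appears.

2. The iterates of IMPE$(p_k,0)$ do not change when the system is multiplied by a nonzero scalar. So the method converges whenever $0\notin W(C)$ and $W(C)$ is seen from the origin under an acute angle.

3. For real data, (3.7) holds for all $\alpha<\pi/2$. Consider the relaxed method $x_k=x_{k-1}+\omega d$, without basic iterations. It converges for every real system with a positive definite symmetric part and for all restart lengths, provided that $0<\omega<2\cos^2\alpha$. The bound $2\cos^2\alpha$ cannot be enlarged, as we show in Section 5.

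4. For real data and $\alpha=\pi/4$, IMPE$(p,0)$ still converges if $p\ge2$. Indeed, if $\tilde e\neq0$ then $m=p$, so that $\tau'\ge(p-1)\mu/\|C\|^2$. Also $a_1\ge\mu\|\tilde e\|^2$. Then (3.5) gives $\|e\|^2\ge\big(1+2(p-1)\mu^2/\|C\|^2\big)\|\tilde e\|^2$. For $p=1$ convergence can fail, as Example 1 shows.

## 4. The rate of convergence

The bound (3.6) does not improve with $p$. To find the true dependence on $p$ and $\kappa$, we need some facts about the triangle
$$\Delta=\{z\in\Sigma_\alpha:\ {\rm Re}\,z\le1\},$$
whose exterior angle at $0$ is $\gamma\pi$, with $1<\gamma<2$.

Let $\Psi$ map $|w|>1$ conformally onto the exterior of $\Delta$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. By symmetry $\Psi(-1)=0$. The Schwarz–Christoffel formula is $\Psi'(w)=\Psi'(\infty)\prod_{j=1}^3(1-w_j/w)^{\gamma_j-1}$, where the $w_j$ correspond to the vertices and the $\gamma_j\pi>\pi$ are the exterior angles. It shows that, for $1<|w|\le2$,
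$$c|w+1|^\gamma\le|\Psi(w)|\le K|w+1|^\gamma,\qquad|\Psi'(w)|\le K|w+1|^{\gamma-1}.\tag{4.1}$$
Since $|\Psi(w)|\ge c|w|$ for $|w|\ge2$, we have $\log|w|\le K|\Psi(w)|^{1/\gamma}$ for all $|w|>1$. The Bernstein–Walsh inequality therefore gives, for every polynomial $P$ of degree at most $n$,
$$|P(z)|\le\exp\big(Kn|z|^{1/\gamma}\big)\max_\Delta|P|,\qquad z\in\mathbb C.\tag{4.2}$$

The Faber polynomials $F_j$ of $\Delta$ are real, have degree $j$, and satisfy
$$\frac1{\Psi(w)-z}=\sum_{j\ge1}\frac{F_j'(z)}{j\,w^j},\qquad z\in\Delta,\ |w|>1.\tag{4.3}$$
We use two inequalities that hold for the Faber polynomials of every convex compact set with more than one point. The first is due to Kövari and Pommerenke [12], and the second to Beckermann [2]:
$$|F_j(\Psi(w))-w^j|\le1\quad\text{for }|w|>1,\qquad\quad\|F_j(A)\|\le2\quad\text{if }W(A)\subset\Delta.\tag{4.4}$$
In particular $|F_j|\le2$ on $\Delta$. The next lemma expresses the sharpness of Szegő's inequality at a corner [19]. We include a proof.

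**Lemma 2.** *For all $n\ge1$, the number $M_n=\max_{1\le j\le n}|F_j'(0)|$ satisfies $M_n\ge c\,n^\gamma$.*

*Proof.* By (4.2) and Cauchy's estimate on $|z|=j^{-\gamma}$, we have $|F_j'(0)|\le Kj^\gamma$. Hence $|F'_j(0)|\le K\sqrt{M_n}\,j^{\gamma/2}$ for $j\le n$. Take $z=0$ and $w=-\exp\varepsilon$ in (4.3), with $0<\varepsilon\le1/2$. By (4.1),
$$c\,\varepsilon^{-\gamma}\le K\sqrt{M_n}\sum_{j\le n}j^{\gamma/2-1}\exp(-j\varepsilon)+K\sum_{j>n}j^{\gamma-1}\exp(-j\varepsilon)\le K\sqrt{M_n}\,\varepsilon^{-\gamma/2}+K\exp(-n\varepsilon/2)\,\varepsilon^{-\gamma}.$$
Choose $\varepsilon=n_0/n$, where $n_0=n_0(\alpha)$ is so large that the last term is at most half of the left side. This proves the assertion for $n\ge2n_0$. For smaller $n$ it follows from $F_1'(0)\ne0$. □

We first treat long cycles, for which the angle is unrestricted.

**Theorem 3.** *Let $0<\alpha<\pi/2$. There are $K_1,K_2\ge1$ and $c>0$, depending only on $\alpha$, such that for $C\in\mathcal S(\alpha,\kappa)$ one extrapolation of length $p$ satisfies*
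$$\|\tilde e\|\le K_1\kappa\,p^{-\gamma}\|e\|,\tag{4.5}$$
*and*
$$\|\tilde e\|\le\exp(-c\,p\,\kappa^{-1/\gamma})\,\|e\|\qquad\text{if }p\ge K_2\kappa^{1/\gamma}.\tag{4.6}$$

*Proof.* Given $n$, choose $j\le n$ with $|F_j'(0)|=M_n$, and define $Q_n$ by
$$zQ_n(z)=L\,\frac{F_j(z/L)-F_j(0)}{F_j'(0)}.$$
Then $Q_n(0)=1$ and $\deg Q_n<n$. Since $W(C/L)\subset\Delta$, Lemma 2 and (4.4) give $\|CQ_n(C)\|\le KLn^{-\gamma}$. As $\|C^{-1}\|\le1/\mu$, we also have $\|Q_n(C)\|\le K\kappa n^{-\gamma}$. If $l\geq1$ and $ln\le p$, then Lemma 1 iii) with $Q=Q_n^l$ shows that
$$\|\tilde e\|\le(K_1\kappa n^{-\gamma})^l\,\|e\|.$$
For (4.5), take $n=p$ and $l=1$. For (4.6), take $n=\lceil(3K_1\kappa)^{1/\gamma}\rceil$, which is at most $K_2\kappa^{1/\gamma}$ for a suitable $K_2$, and take $l=\lfloor p/n\rfloor\ge p/(2n)$. □

For short cycles we follow two shifted systems at once. If the Ritz values $\theta_j$ are large, a system shifted to the right makes progress by (4.5). If some of them are small, a system shifted slightly to the left makes progress by Theorem 1. A geometric mean of the two error norms decreases in every case.

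**Theorem 4.** *Let $0<\alpha<\pi/4$, let $C\in\mathcal S(\alpha,\kappa)$, and suppose that $p_k\ge p$ for all $k$. Then the errors of* IMPE$(p_k,q_k)$ *satisfy*
$$\|e_k\|\le4\exp\big(-c\,k\,\psi(p,\kappa)\big)\Big(\prod_{j=1}^k\|B^{q_j}\|\Big)\|e_0\|,\tag{4.7}$$
*where $c>0$ depends only on $\alpha$.*

*Proof.* If $p\ge K_2\kappa^{1/\gamma}$, this follows from (4.6). So assume $p<K_2\kappa^{1/\gamma}$, in which case
$$\psi(p,\kappa)\le K_2\min\{1,p^\gamma/\kappa\}.\tag{4.8}$$
For $s>-\mu$ put $N_s(r)=\|(C+sI)^{-1}r\|$. Consider one extrapolation $r\mapsto\rho=R(C)r$ of length at least $p$, and let $\sigma=\sum_j1/|\theta_j|$. By Lemma 1 ii), the same extrapolation for $C+sI$ changes the error norm from $N_s(r)$ to $N_s(\rho)/|R(-s)|$.

*The shift to the left.* Let $\eta=\mu(1-\tan\alpha)/2$, so that $0<\eta<\mu/2$. We have $C_{\rm s}-\eta I\ge\frac12(1+\tan\alpha)C_{\rm s}$, so $C-\eta I$ has angle at most $\pi/4$. By (3.7) with $\omega=1$, the error for this matrix does not increase. Thus $N_{-\eta}(\rho)\le|R(\eta)|\,N_{-\eta}(r)$. For $\theta\in W(C)$ we have ${\rm Re}\,\theta\ge2\eta$ and ${\rm Re}\,\theta\ge|\theta|/\sqrt2$, whence
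$$\Big|1-\frac\eta\theta\Big|^2=1-\frac{\eta\,(2\,{\rm Re}\,\theta-\eta)}{|\theta|^2}\le1-\frac{3\eta\,{\rm Re}\,\theta}{2|\theta|^2}\le1-\frac\eta{|\theta|}.$$
It follows that
$$N_{-\eta}(\rho)\le\exp(-\eta\sigma/2)\,N_{-\eta}(r).\tag{4.9}$$

*The shift to the right.* We choose $t$, with $0<t\le72K_1Lp^{-\gamma}$, so that every extrapolation of length at least $p$ for $C+tI$ multiplies the error by at most $1/3$.

If $p^\gamma>6K_1$, take $t=6K_1Lp^{-\gamma}<L$. Then $C+tI\in\mathcal S(\alpha,2L/t)$, and (4.5) applies.

If $p^\gamma\le6K_1$, take $t=12L$ and apply Lemma 1 iii) to $C+tI$ with $Q(z)=1-z/t$. Since $\|C\|\le2L$, the factor is at most $\sqrt2\cdot14\cdot2/144<1/3$.

In both cases, using $|R(-t)|\le\exp(t\sigma)$, we obtain
$$N_t(\rho)\le\exp(t\sigma-1)\,N_t(r).\tag{4.10}$$

*Elimination of $\sigma$.* Put $a=\eta/(\eta+2t)$ and $\mathcal N=N_{-\eta}^{\,1-a}N_t^{\,a}$. Since $(1-a)\eta/2=at$, inequalities (4.9) and (4.10) give
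$$\mathcal N(\rho)\le\exp(-a)\,\mathcal N(r).$$
As $B$ commutes with $C$, we also have $\mathcal N(B^qr)\le\|B^q\|\,\mathcal N(r)$. Therefore
$$\mathcal N(r_k)\le\exp(-ak)\Big(\prod_{j=1}^k\|B^{q_j}\|\Big)\mathcal N(r_0).$$

Finally we compare $\mathcal N$ with the error norm $N_0$. From $\|(C+sI)^{-1}\|\le1/(\mu+s)$ and $\|Cu\|\le\|(C+tI)u\|$ we get
$$\tfrac23N_0\le N_{-\eta}\le2N_0,\qquad(1+t/\mu)^{-1}N_0\le N_t\le N_0.$$
Moreover $a\le\mu/(4t)$, so $(1+t/\mu)^a\le\exp(1/4)<4/3$. Hence $N_0/2\le\mathcal N\le2N_0$. The bound on $t$ gives $a\ge c\min\{1,p^\gamma/\kappa\}$, and (4.8) completes the proof. □

*Remark.* The basic iteration need not converge. By (4.7), IMPE$(p,q)$ converges as soon as $\|B^q\|<\exp(c\,\psi(p,\kappa))$.

## 5. Slow convergence and divergence

All the examples in this section are real and normal. Given $\lambda_1,\dots,\lambda_l$ in the open right half-plane, let
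$$C={\rm diag}(C_1,\dots,C_l),\qquad C_j=\begin{pmatrix}{\rm Re}\,\lambda_j&-{\rm Im}\,\lambda_j\\ {\rm Im}\,\lambda_j&{\rm Re}\,\lambda_j\end{pmatrix}.\tag{5.1}$$
We identify $\mathbb R^{2l}$ with $\mathbb C^l$, so that $C$ multiplies the $j$th block of a vector by $\lambda_j$. This matrix belongs to $\mathcal S(\alpha,\kappa)$ if all $\lambda_j\in\Sigma_\alpha$ and $\max{\rm Re}\,\lambda_j\le\kappa\min{\rm Re}\,\lambda_j$.

**Lemma 3.** *Let $R$ be a real polynomial of degree at most $p$ with $R(0)=1$. Suppose that $|R(\lambda_j)|=g>0$ for all $j$, and that there are weights $w_j>0$ with*
$${\rm Re}\sum_jw_jR(\lambda_j)\bar\lambda_j^{\,n}=0,\qquad n=0,\dots,p-1.\tag{5.2}$$
*If the $j$th block of $r_0$ has norm $\sqrt{w_j}$, then* IMPE$(p,0)$ *gives $r_k=R(C)^kr_0$ and $\|e_k\|=g^k\|e_0\|$. The same is true of* IRRE$(p,0)$ *if (5.2) holds for $n=1,\dots,p$ instead.*

*Proof.* The left side of (5.2) is the scalar product of $R(C)r_0$ and $C^nr_0$. By uniqueness, $r_1=R(C)r_0$. The norm of each block of the residual and of the error is multiplied by $g$. The new weights $g^2w_j$ again satisfy (5.2), so the argument can be repeated. □

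We first show that the rate in Theorem 4 is optimal. The passage from a best approximation to a worst starting vector is the usual one for normal matrices [9].

**Theorem 5.** *Let $0<\alpha<\pi/2$, $\kappa\ge2$ and $p\ge1$. For each of the methods* IMPE$(p,0)$ *and* IRRE$(p,0)$*, there are a real normal $C\in\mathcal S(\alpha,\kappa)$ and a real $e_0\ne0$ such that*
$$\|e_k\|\ge\exp\big(-Kk\,\psi(p,\kappa)\big)\|e_0\|\qquad\text{for all }k.$$

*Proof.* Let $\delta=1/(\kappa-1)\le2/\kappa$ and $E=\delta+\Delta$. For the MPE, let $T$ minimize $\|T\|_E=\max_E|T|$ among monic polynomials of degree $p$. For the RRE, minimize instead among polynomials of degree at most $p$ with $T(0)=1$. By symmetry, $T$ can be taken real.

By the characterization of best uniform approximations [13], there are finitely many points $\lambda_j\in E$ with $|T(\lambda_j)|=\|T\|_E$, and weights $w_j>0$, such that $\sum_jw_jT(\lambda_j)\bar\lambda_j^{\,n}=0$. Here $0\le n<p$ in the first case and $1\le n\le p$ in the second. Also in the first case $T(0)\ne0$, since $T(z)=zS(z)$ would imply $\sum_j w_j\lambda_j|S(\lambda_j)|^2=0$, and this sum has a positive real part.

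Lemma 3 applies with $R=T/T(0)$ and $g=\|T\|_E/|T(0)|$, and the matrix (5.1) is in $\mathcal S(\alpha,\kappa)$. By (4.2),
$$1/g\le\exp(Kp\,\delta^{1/\gamma}).$$
This proves the assertion when $p^\gamma/\kappa\ge1/2$. Otherwise $\delta\le p^{-\gamma}$. By (4.2), $|T|\le K\|T\|_E$ on the disc $|z-\delta|\le p^{-\gamma}$, so Schwarz's lemma gives $|T(0)-T(\delta)|\le K\delta p^\gamma\|T\|_E$. Hence $1/g\le1+Kp^\gamma/\kappa$. □

To obtain divergence, we arrange for $R(C)$ to be a multiple of an orthogonal skew-symmetric matrix. Each cycle then turns the residual through a right angle and stretches it.

**Theorem 6.** *Let $\pi/4<\alpha<\pi/2$ and $1<g<\tan\alpha$. There is a constant $K_3=K_3(\alpha,g)$ with the following property. For every $p\ge1$ there are a real normal matrix $C\in\mathcal S(\alpha,K_3p^\gamma)$ of order $2p$ and a real $e_0\neq0$ for which* IMPE$(p,0)$ *gives*
$$\|e_k\|=g^k\|e_0\|\qquad\text{for all }k.$$
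*The errors also grow geometrically for all initial errors in a neighbourhood of $e_0$ in $\mathbb R^{2p}$.*

*Proof.* We shall construct a real polynomial $R$ of degree $p$, with $R(0)=1$, such that the roots $\lambda_1,\dots,\lambda_p$ of
$$R(z)=ig,\tag{5.3}$$
counted with multiplicity, lie in $\Sigma_\alpha$ and have positive real parts whose ratios are at most $K_3p^\gamma$.

This will prove the first assertion. By Newton's identities, the sums $\sum_j\lambda_j^n$ with $n<p$ do not involve the constant coefficient of $R-ig$, so they are real. Hence (5.2) holds with all $w_j=1$, and Lemma 3 applies.

For $p=1$ take $R(z)=1-z$. For $p\ge2$ put $n=p-1$ and $\delta=n^{-\gamma}$.

*Step 1: a lower bound for $F_n$.* We claim that
$$|z|\,|F_n(z)|\ge c\,\delta\qquad\text{if }\ {\rm dist}(z,\Delta)\ge\delta\sin\alpha.\tag{5.4}$$
Write $z=\Psi(w)$, and note that $|z|\ge\delta\sin\alpha$. By (4.4),
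$$|F_n(z)|\ge|w|^n-1\ge n(|w|-1),$$
which proves (5.4) when $|w|\ge2$. If $|w|<2$, integrate $\Psi'$ along the radial segment from $w/|w|$ to $w$. The distance to $-1$ increases along this segment, so (4.1) gives
$$\delta\sin\alpha\le K(|w|-1)|w+1|^{\gamma-1}\le K(|w|-1)|z|^{1-1/\gamma}.$$
Therefore $|z|\,|F_n(z)|\ge c\,\delta\,n|z|^{1/\gamma}\ge c\,\delta$.

*Step 2: an auxiliary polynomial.* Let $\Omega$ be the interior of $3\Delta$. Every $z\notin\Omega$ is at distance at least $\delta\sin\alpha$ from $\delta+\Delta$. Taking $z=0$, we see from (5.4) that $|F_n(-\delta)|\ge c$. By (4.2), $|F_n(z-\delta)|\le K$ for $|z|\le\delta$. Define the real polynomial
$$Q(z)=F_n(z-\delta)/F_n(-\delta).$$
By (5.4) and Schwarz's lemma, there are constants $c_0,K_0$ depending only on $\alpha$ such that
$$|Q(z)|\ge\frac{c_0\delta}{|z|+\delta}\quad(z\notin\Omega),\qquad\quad|Q(z)-1|\le\frac{K_0|z|}\delta\quad(|z|\le\delta).\tag{5.5}$$

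*Step 3: location of the roots.* Since $g<\tan\alpha$, there is $\eta\in(0,1/2]$ such that the closed disc $D$ of radius $\eta$ about $1-ig$ lies in the interior of $\Sigma_\alpha$. Choose $M\ge1/\cos\alpha$ with $c_0(M-1)/2>g$. Then choose $0<\varepsilon\le1/M$ with $K_0\varepsilon M(M+1)\le\eta$. These numbers depend only on $\alpha$ and $g$. Put
$$R(z)=(1-\xi)\,Q(z),\qquad\xi=\frac z{\varepsilon\delta},$$
and let $z$ solve (5.3).

If $|\xi|\le M$, then $|z|\le\delta$, and (5.5) gives $|1-ig-\xi|=|1-\xi|\,|Q(z)-1|\le\eta$. So $\xi\in D$. Hence $z\in\Omega$ and ${\rm Re}\,z\ge\varepsilon\delta/2$.

If $|\xi|>M$, then again $z\in\Omega$, because otherwise (5.5) would give
$$|R(z)|\ge c_0\frac{|\xi|-1}{1+\varepsilon|\xi|}\ge c_0\frac{M-1}{2}>g .$$
Hence ${\rm Re}\,z\ge|z|\cos\alpha\ge\varepsilon\delta$.

All the roots therefore lie in $\Sigma_\alpha$ and have real parts in $[\varepsilon\delta/2,\,3]$. The first assertion follows with $K_3=6/\varepsilon$.

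*Step 4: nearby starting vectors.* We use a monotonicity argument of the kind found in [7, 20]. For a real unit vector $v$, let $h(v)$ be the minimum of $\|P(C)v\|$ over real monic polynomials $P$ of degree $p$. The function $h$ is upper semicontinuous. The set where $h>0$ is open, and on it both $h$ and the unique minimizer $P_v$ are continuous. There, one cycle maps the residual $v$ to $P_v(C)v/P_v(0)$, which has norm $h(v)/|P_v(0)|$ and direction $\pm v'$, where $v'=P_v(C)v/h(v)$.

Since $C$ is normal and $v'\perp K_p(v,C)$, every real monic $P$ of degree $p$ satisfies
$$\|P(C)v'\|=\|P(C)^{\rm T}v'\|\ge v'^{\rm T}P(C)v=h(v).$$
Thus $h(v')\ge h(v)$.

Let $T$ be the monic multiple of $R$. By (5.3), $\|T(C)v\|$ has the same value $h_0=g|T(0)|$ for all unit vectors $v$. So $h\le h_0$, and $h(v)=h_0$ implies $P_v=T$. Equality holds at $v=r_0/\|r_0\|$ by (5.2).

Fix $g'\in(1,g)$. By compactness of the unit sphere, there is $h_1\in(0,h_0)$ such that $h(v)>h_1$ implies $h(v)/|P_v(0)|>g'$. The set $\{h>h_1\}$ is open, contains $r_0/\|r_0\|$, and is mapped into itself by a cycle. On this set every cycle multiplies the residual norm by more than $g'$. □

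Theorems 2, 3 and 6 combine into the following statement.

**Corollary 1.** *Let $p_*(\alpha,\kappa)$ be the least positive integer such that* IMPE$(p,0)$ *converges for all $p\ge p_*(\alpha,\kappa)$, all $C\in\mathcal S(\alpha,\kappa)$ and all starting vectors. For every $\kappa\ge1$,*
$$p_*(\alpha,\kappa)=1\qquad\text{if }\ 0<\alpha<\pi/4,$$
$$c\,\kappa^{\pi/(2\pi-2\alpha)}\le p_*(\alpha,\kappa)\le K\kappa^{\pi/(2\pi-2\alpha)}\qquad\text{if }\ \pi/4<\alpha<\pi/2 .$$

*Proof.* The first assertion is Theorem 2, and the upper bound is (4.6). For the lower bound, apply Theorem 6 with $g=(1+\tan\alpha)/2$. It gives divergence for every $p$ with $K_3p^\gamma\le\kappa$. □

*Remark.* Steps 1–3 remain valid whenever $0<\alpha<\pi/2$ and $0<g<\tan\alpha$. In the resulting example, the relaxed method of Section 3 multiplies each block of the residual by $1-\omega+i\omega g$. This number has modulus greater than one when $\omega>2/(1+g^2)$. So for every $p$ and every $\omega>2\cos^2\alpha$, the relaxed method diverges for some real system of angle at most $\alpha$.

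## 6. The restarted Arnoldi method for matrix functions

Let $x_k(t)$ be the iterates of IMPE$(p,0)$ for $(C+tI)x=b$, starting from zero. Their residuals are collinear, by the argument of Lemma 1 ii), so all shifts use the same Krylov subspaces. Suppose that
$$f(z)=\int\frac{d\nu(t)}{z+t}.\tag{6.1}$$
The restarted Arnoldi approximation to $f(C)b$ after $k$ cycles is then $f_k=\int x_k(t)\,d\nu(t)$; see [5, 8]. We consider two cases. In the first, $f$ is a Stieltjes function: $\nu$ is a positive measure on $[0,\infty)$ with $\int d\nu(t)/(1+t)<\infty$. Examples are $z^{-1/2}$ and $\log(1+z)/z$. In the second, (6.1) is Cauchy's formula on a contour surrounding $W(C)$.

**Theorem 7.** *Let $f$ be a Stieltjes function and let $p\ge1$.*

*i) If $0<\alpha<\pi/4$ and $C\in\mathcal S(\alpha,\kappa)$, then for every $b$,*
$$\|f(C)b-f_k\|\le4f(\mu)\exp\big(-c\,k\,\psi(p,\kappa)\big)\|b\|.$$

*ii) If $\pi/4<\alpha<\pi/2$ and $0$ belongs to the support of $\nu$, as it does for $z^{-1/2}$, then there are a real normal $C\in\mathcal S(\alpha,Kp^\gamma)$ and a real $b$ such that $\|f_k\|\to\infty$.*

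*Proof.* i) For $t\ge0$ we have $C+tI\in\mathcal S(\alpha,\kappa)$, and the initial error has norm at most $\|b\|/(\mu+t)$. Apply Theorem 4 and integrate with respect to $\nu$.

ii) Take $C$, $R$ and $b=r_0$ from Theorem 6, with $g=(1+\tan\alpha)/2$. Every block of $u_k=g^{-k}R(C)^kb$ has norm one. By Lemma 1 ii), the residual of $x_k(t)$ is $(g/R(-t))^ku_k$. Hence
$$u_k^{\rm T}\big(f(C)b-f_k\big)=\int\Big(\frac g{R(-t)}\Big)^k\ \sum_{j=1}^p{\rm Re}\frac1{\lambda_j+t}\ d\nu(t).$$
The zeros of $R$ lie in $W(C)$, so $R(-t)>0$ for $t\ge0$ and the integrand is positive. Since $R(0)=1<g$, the integral tends to infinity, while $\|u_k\|=\sqrt p$. □

For other functions, let $\mathcal O(C)$ be the union of the closed discs having as diameter a segment $[u,v]$ with $u,v\in W(C)$. This compact set contains $W(C)$. Its complement consists of the points from which $W(C)$ is seen under an acute angle.

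**Theorem 8.** *Let $C$ be any square matrix, and let $f$ be analytic in a neighbourhood of $\mathcal O(C)$. Then $f_k\to f(C)b$ at least geometrically, for every $b$ and every restart length $p$.*

*Proof.* Write Cauchy's formula on a contour $\Gamma$ surrounding $\mathcal O(C)$ within the domain of $f$. By compactness, $W(C)$ is seen from all points of $\Gamma$ under angles at most $2\alpha$, for some $\alpha<\pi/4$. For $z\in\Gamma$, a unimodular multiple of $C-zI$ then has angle at most $\alpha$, and its Hermitian part is at least ${\rm dist}(\Gamma,W(C))\cos\alpha\ I$. Theorem 2 gives a contraction factor less than one, uniformly on $\Gamma$. Integration over $\Gamma$ completes the proof. □

*Remark.* For $p=1$ the discs cannot be made smaller. Take $C={\rm diag}(u,v)$ with $u\ne v$, and $b=(1,1)^{\rm T}$. Every Ritz value equals $(u+v)/2$, and each cycle multiplies the residual norm for $C-zI$ by $|u-v|/|u+v-2z|$. This factor exceeds one inside the disc with diameter $[u,v]$. The Hermitian case with $p=1$ is analysed in detail in [1].

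## 7. Examples

*Example 1.* Let
$$C=\begin{pmatrix}1&-g\\g&1\end{pmatrix},\qquad g=\tan\alpha .$$
For real $r$ and $p=1$ we have $d=r$ and $e^{\rm T}d=\cos^2\alpha\,\|d\|^2$. So equality holds in Theorem 1. Each cycle of IMPE$(1,0)$ multiplies the error norm by $\tan\alpha$. At $\alpha=\pi/4$ the iterates are periodic, whereas IRRE$(1,0)$ converges for every $\alpha<\pi/2$.

*Example 2.* Consider the model operator of [11], $-\partial^2/\partial x^2-\partial^2/\partial y^2+\beta\,\partial/\partial x$, on the unit square with Dirichlet conditions. Let $A$ be its five-point centred difference matrix with mesh size $h$, multiplied by $h^2$. The Jacobi iteration corresponds to $C=A/4$. If $D_x$ and $D_y$ are the undivided differences with zero boundary values, then
$$u^*A_{\rm s}u=\|D_xu\|^2+\|D_yu\|^2,\qquad|u^*A_{\rm t}u|\le|\beta|\,h\,\|u\|\,\|D_xu\|.$$
Moreover $\|D_yu\|\ge2\sin(\pi h/2)\|u\|\ge2h\|u\|$. It follows that
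$$|u^*A_{\rm t}u|\le\frac{|\beta|}4\,u^*A_{\rm s}u .$$
For $|\beta|<4$, therefore, IMPE$(p,0)$ converges on every mesh and for every $p$, although the condition number is of order $h^{-2}$. The same holds for the restarted Arnoldi approximations to $A^{-1/2}b$. The strongly convective experiments of [11] lie outside this range. For those real systems, the relaxed method of Section 3 converges for every restart length when $0<\omega<2\cos^2\alpha$.
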